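# Stable recovery of band-limited signals with erasures at unknown locations: the critical density and the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Han, Lv and Sun showed that, for finite frames with erasures at unknown locations, unique recovery implies Lipschitz stable recovery. We study the same problem for band-limited signals of energy at most one, sampled on a separated sequence whose lower Beurling density is $d$ times the Nyquist rate. Suppose that a fixed number $m\geqslant1$ of samples are erased at unknown locations and that the noise has $\ell^2$ norm $\varepsilon$. If $d<2$, the worst-case error does not tend to zero with $\varepsilon$. If $d>2$, it is at least $\varepsilon^{\alpha(d)+o(1)}$, where
$$\alpha(d)=\frac{\log\cot\frac{\pi}{4d}}{\log\cot\frac{\pi}{4d}+\log\cot\frac{\pi(d-1)}{4d}}<1,$$
and this rate is attained after an arbitrarily small, non-explicit perturbation of the sampling points. The upper bound persists for infinitely many erasures, provided that the surviving samples have density uniformly at least $d>2$ and their indices are known up to a bounded error.

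**Keywords** frames, erasures, band-limited signals, Beurling density, Hölder stability

**MSC(2020)** 42C15, 94A20, 31A05

## 1 Introduction

The redundancy of a frame protects a signal against the loss of coefficients. If the receiver knows which coefficients are missing, reconstruction is a linear problem. Han and Sun [7] studied the harder situation in which the surviving coefficients arrive in order but without their indices. Han, Lv and Sun [6] called a frame *totally robust* if such data determine every signal, and proved that a totally robust frame in an $n$-dimensional space admits reconstruction with error at most a constant times the noise. They also showed that at least $2n-1$ coefficients must survive, and that $2n$ suffice for random frames.

As they point out, the constant may be too large to be useful. Their theory gives no control that is uniform in the dimension, so it does not cover the basic example of redundancy, the oversampling of a band-limited signal. In this paper, we determine how much oversampling is needed in that case and how accurate the reconstruction can be.

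We first fix some terminology. Let $PW$ be the space of $f\in L^2(\mathbb R)$ with spectrum in $[-\pi,\pi]$, so that the Nyquist rate is $1$. An increasing sequence $\Lambda=\{\lambda_i\}_{i\in\mathbb Z}$ is *separated* if $\inf_i(\lambda_{i+1}-\lambda_i)>0$. Its lower Beurling density is
$$D^-(\Lambda)=\lim_{r\to\infty}\inf_{t\in\mathbb R}\frac{\#(\Lambda\cap[t,t+r])}{r}.$$
The samples $f(\lambda_i)$ are frame coefficients if $D^-(\Lambda)>1$, and only if $D^-(\Lambda)\geqslant1$ (see [9, 10]). Thus any density above $1$ gives Lipschitz stable recovery after a given finite set of erasures at known locations. See [11] for reconstruction methods.

For a strictly increasing map $\sigma:\mathbb Z\to\mathbb Z$, put $T_\sigma f=\{f(\lambda_{\sigma(j)})\}_{j\in\mathbb Z}$.

**Definition 1.1.** We call $\sigma$ an *$m$-erasure pattern* if $\sigma(j)=j$ for $j$ near $-\infty$ and $\sigma(j)=j+m$ for $j$ near $+\infty$. The *modulus of stability* is
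$$\omega_m(\Lambda,\varepsilon)=\sup\{\|f-g\|_2:\ \|f\|_2,\|g\|_2\leqslant1,\ \|T_\sigma f-T_{\sigma'}g\|_2\leqslant\varepsilon\},$$
where $f,g\in PW$ and $\sigma,\sigma'$ range over all $m$-erasure patterns.

For signals in the unit ball and noise of norm at most $\varepsilon/2$, every reconstruction method has worst-case error at least $\omega_m(\Lambda,\varepsilon)/2$. Choosing any signal in the unit ball that is consistent with the data gives error at most $\omega_m(\Lambda,\varepsilon)$.

For $0<\tau<1$ and $d\geqslant2$, set
$$a(\tau)=\log\cot\frac{\pi\tau}{4},\qquad A=a\Big(\frac1d\Big),\qquad B=a\Big(1-\frac1d\Big),\qquad \alpha(d)=\frac{A}{A+B}.$$
The following is our main result.

**Theorem 1.2.** *Let $\Lambda$ be separated and $d=D^-(\Lambda)$.*

(i) *If $d<2$, then $\lim_{\varepsilon\to0}\omega_m(\Lambda,\varepsilon)>0$ for every $m\geqslant1$.*

(ii) *If $d\geqslant2$, $m\geqslant1$ and $\beta>\alpha(d)$, then $\omega_m(\Lambda,\varepsilon)\geqslant\varepsilon^\beta$ for all sufficiently small $\varepsilon$.*

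(iii) *If $d>2$, then for every $\eta>0$ there is a separated sequence $\Lambda'$ with $\sup_i|\lambda_i'-\lambda_i|\leqslant\eta$ such that*
$$\lim_{\varepsilon\to0}\frac{\log\omega_m(\Lambda',\varepsilon)}{\log\varepsilon}=\alpha(d)\quad\text{for every } m\geqslant1.$$

Thus a single erasure at an unknown location doubles the critical density. As $d$ passes $2$, the best exponent jumps from $0$ to $\alpha(2)=1/2$. We have $\alpha(3)\approx0.706$, $\alpha(4)\approx0.800$, and $1-\alpha(d)\sim\pi/(2d\log d)$ as $d\to\infty$.

Every separated sequence with $D^-(\Lambda)>1$ is totally robust with respect to $m$-erasures. Indeed, if $T_\sigma f=T_{\sigma'}g$, then $f-g$ has zeros of lower density greater than $1$ on a half-line, and so it vanishes (see [12, Lecture 17]). Yet, by Theorem 1.2, no separated sequence is Lipschitz stable. The finite-dimensional implication in [6] therefore fails for all of them.

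Our upper bound also allows a positive proportion of the samples to be lost.

**Definition 1.3.** A pair of strictly increasing maps $\sigma,\sigma':\mathbb Z\to\mathbb Z$ is *$(d,m)$-admissible* for $\Lambda$ if $|\sigma(j)-\sigma'(j)|\leqslant m$ for all $j$, and every bounded interval $I$ contains at least $d|I|-m$ of the points $\lambda_{\sigma(j)}$.

In the next two theorems, $\{\gamma_i\}$ is a separated sequence, $0<\eta\leqslant1$ satisfies $3\eta\leqslant\inf_i(\gamma_{i+1}-\gamma_i)$, and $\lambda_i=\gamma_i+\xi_i$ with $|\xi_i|\leqslant\eta$.

**Theorem 1.4.** *The numbers $\xi_i$ can be chosen so that, for all $d>2$, $m\geqslant1$ and $0<\beta<\alpha(d)$, there is a constant $C$ with*
$$\|f-g\|_2\leqslant C(\|f\|_2+\|g\|_2)^{1-\beta}\,\|T_\sigma f-T_{\sigma'}g\|_2^{\beta}\tag{1.1}$$
*for all $f,g\in PW$ and all $(d,m)$-admissible pairs $\sigma,\sigma'$.*

**Theorem 1.5.** *Let the $\xi_i$ be independent and uniform on $[-\eta,\eta]$. With probability one, the conclusion of Theorem 1.4 holds for every compact interval $I$, with the left side of* (1.1) *replaced by $\max_I|f-g|$ and with $C$ depending also on $I$.*

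The constants are not effective, and we do not give a fast reconstruction algorithm. We also leave open whether $\omega_m(\Lambda,\varepsilon)$ can tend to zero when $D^-(\Lambda)=2$.

Let us explain the exponent. Two patterns with one erasure each may be out of step on a stretch of $N$ samples. Inside this stretch, $f-g$ can be about $e^{BN}$ times larger than its samples outside. It can be hidden by a signal that is larger by a further factor $e^{AN}$. This gives (ii). The main work is to show that, for a generic sequence, no other configuration is worse.

We now mention the closest earlier work. In finite dimensions, the factor two also appears in unlabeled sensing [16, 17] and in the half-Singleton bound for linear codes [3]. Haghighatshoar and Caire [5] studied noisy ordered samples for Gaussian frames, and Marziliano and Vetterli [13] studied discrete band-limited signals with unknown sampling locations. Uniqueness without uniform stability is also known in infinite-dimensional phase retrieval [2]. For equally spaced samples, $A$ and $B$ are the rates that govern the extreme eigenvalues of the prolate matrix (Slepian [15]). The densities in Section 5 are constrained equilibrium densities of the kind introduced by Rakhmanov [14]. Exposing the evaluation points one at a time to exploit surplus equations is an idea used for random Reed–Solomon codes by Con et al. [4]. In Section 3 we apply it to determinants instead of ranks.

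Section 2 solves the extremal problem that produces $\alpha(d)$. Section 3 constructs generic sampling sequences, and Section 4 proves their stability. Section 5 contains the lower bounds, and Section 6 gives two examples.

**Notation.** We write $z=x+iy$. Lebesgue measure on $\mathbb R$, regarded as a measure on $\mathbb C$, is denoted by $\mathcal L$. Subharmonic functions are not identically $-\infty$, and $\mu_u=\Delta u/(2\pi)$ is the Riesz measure of $u$. In particular, $\pi|y|$ has Riesz measure $\mathcal L$. For separated $\Lambda$ and $f\in PW$, we use the standard inequalities
$$\|f\|_\infty\leqslant\|f\|_2,\qquad \sum_i|f(\lambda_i)|^2+\sum_{k\in\mathbb Z}\max_{[k,k+1]}|f|^2\leqslant C\|f\|_2^2.\tag{1.2}$$

## 2 An extremal problem for subharmonic functions

The aim of this section is the following inequality.

**Theorem 2.1.** *Let $d>2$, and let $u,v\leqslant\pi|y|$ be subharmonic on $\mathbb C$. Put $E=\{x\in\mathbb R:v(x)>-1\}$ and suppose that*
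$$\mu_u+\mu_v\geqslant d\,\mathbf 1_E\,\mathcal L.\tag{2.1}$$
*Then $Av(0)+Bu(0)\leqslant-A$.*

We need three lemmas. Let $G$ be the Green function of $\mathbb C\setminus\{x\in\mathbb R:|x|\geqslant1\}$. For $s,t\in(-1,1)$,
$$\sinh G(t,s)=\frac{\sqrt{(1-s^2)(1-t^2)}}{|s-t|}.$$
Differentiation gives
$$\partial_sG=-\operatorname{sgn}(s-t)\frac{\sinh G}{1-s^2},\qquad \partial_tG=\operatorname{sgn}(s-t)\frac{\sinh G}{1-t^2}.\tag{2.2}$$
Integrating by parts, we get for $-1<s_-<t<s_+<1$,
$$\int_{s_-}^{s_+}\frac{G(t,s)}{\sqrt{1-t^2}}\,ds=\sum_{s=s_\pm}\sqrt{1-s^2}\,\frac{G(t,s)}{\sinh G(t,s)}+\arcsin s_+-\arcsin s_-.\tag{2.3}$$
In particular, $\int_{-1}^1G(t,s)\,ds=\pi\sqrt{1-t^2}$. Put
$$k(\tau)=\frac2\pi\,a(\tau)\sin\frac{\pi\tau}{2}=-\frac{a(\tau)}{a'(\tau)}.$$

**Lemma 2.2.** *Let $0<\tau<1$ and $0\leqslant\rho\leqslant1$. If $\int_{-1}^1\rho(s)(1-s^2)^{-1/2}ds\leqslant\pi\tau$, then*
$$\int_{-1}^1G(t,s)(\rho(s)-\tau)\,ds\leqslant k(\tau)\int_{-1}^1G(t,s)\,ds,\qquad |t|<1.$$

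*Proof.* For $\kappa>0$, define
$$\Gamma(t)=\int_{-1}^1\Big(\frac{G(t,s)}{\sqrt{1-t^2}}-\frac{\kappa}{\sqrt{1-s^2}}\Big)_+ds.$$
First, we show that $\Gamma(t)\leqslant\Gamma(0)$. By (2.2),
$$\partial_s\big(\sqrt{1-s^2}\,G\big)=-\frac{sG+\operatorname{sgn}(s-t)\sinh G}{\sqrt{1-s^2}}.$$
Since $G<\sinh G$, this is positive for $s<t$ and negative for $s>t$. Hence the integrand of $\Gamma$ is positive exactly on an interval $(s_-,s_+)$ containing $t$. The endpoints are smooth in $t$ and satisfy
$$\sqrt{1-s_\pm^2}\;G(t,s_\pm)=\kappa\sqrt{1-t^2}.\tag{2.4}$$
The integrand vanishes there, so we may differentiate with the endpoints fixed. By (2.2)–(2.4),
$$\Gamma'(t)=\frac{\kappa}{\sqrt{1-t^2}}\big[\psi(G(t,s_-))-\psi(G(t,s_+))\big],\qquad \psi(r)=\coth r-\frac1r .$$
For $t,s>0$ we have $G(t,s)\geqslant G(t,-s)$. Thus $|s_-|\leqslant s_+$ when $t>0$, and (2.4) gives $G(t,s_-)\leqslant G(t,s_+)$. Since $\psi$ is increasing and $\Gamma$ is even, $\Gamma(t)\leqslant\Gamma(0)$.

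Now choose $\kappa$ so that $s_\pm=\pm\sin(\pi\tau/2)$ when $t=0$. Then $G(0,s_\pm)=a(\tau)$, and (2.3) yields
$$\int_{-1}^1\frac{G(t,s)\rho(s)}{\sqrt{1-t^2}}\,ds\leqslant\Gamma(0)+\kappa\pi\tau=2a(\tau)\sin\frac{\pi\tau}2+\pi\tau .$$
This is the desired inequality. □

Let $\rho:\mathbb R\to[0,1]$ be measurable with compact support. For $0<\tau<1$, set
$$\Pi_\tau(z)=\int\log|z-s|\,\rho(s)\,ds-\pi\tau|y|.$$

**Lemma 2.3.** *There is a smallest function $W_\tau\geqslant0$ such that $W_\tau+\Pi_\tau$ is superharmonic on $\mathbb C$. It has modulus of continuity $O(r\log(1/r))$, is harmonic off $\mathbb R$, tends to zero at infinity, and has compactly supported restriction to $\mathbb R$. Moreover,*
$$-\Delta W_\tau\geqslant2\pi(\rho-\tau)\mathcal L,\quad\text{with equality on }\{W_\tau>0\}.\tag{2.5}$$

*Proof.* Take a smooth $\chi\geqslant0$ supported in $(-1,1)$ and equal to $1$ near $0$. Let $b(z)$ be the Poisson extension of $\chi(s)\log(1/|s|)$ to both half-planes. Then $-\Delta b$ is $2\pi\delta_0$ plus a bounded function times $\mathcal L$. Hence, for large $R$, the function
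$$W^0(z)=\int b\big((z-s)/R\big)\rho(s)\,ds$$
satisfies $-\Delta W^0\geqslant2\pi(\rho-\tau)\mathcal L$. It is continuous and nonnegative, tends to zero at infinity, and has compact support on $\mathbb R$.

Thus $\Pi_\tau$ has superharmonic majorants. Let $S$ be their infimum. The function $\Pi_\tau$ has a uniform modulus of continuity $\varpi(r)=O(r\log(1/r))$. Translating a majorant by $w$ and adding $\varpi(|w|)$ gives another majorant, so $S$ has the same modulus. Therefore $S$ is superharmonic. Poisson modification on small discs shows that it is harmonic where $S>\Pi_\tau$.

Put $W_\tau=S-\Pi_\tau$. Then $0\leqslant W_\tau\leqslant W^0$ and (2.5) holds. In each open half-plane, $W_\tau$ is nonnegative and superharmonic, so it is either positive or identically zero. In both cases it is harmonic there. □

**Lemma 2.4.** *If $0<\tau<\tau'<1$, then $W_{\tau'}/a(\tau')\leqslant W_\tau/a(\tau)$.*

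*Proof.* It suffices to prove
$$W_{\tau'}\leqslant\frac{k(\tau')}{k(\tau')+\tau'-\tau}\,W_\tau.\tag{2.6}$$
Indeed, applying (2.6) along finer and finer partitions of $[\tau,\tau']$ gives the factor $\exp(-\int_\tau^{\tau'}ds/k(s))=a(\tau')/a(\tau)$.

Take $c<1$ larger than the factor in (2.6), and suppose that $Z=cW_\tau-W_{\tau'}$ is negative somewhere. By Lemma 2.3, it attains its minimum at a real point $t_0$, and $W_{\tau'}(t_0)>0$. The component of $\{x\in\mathbb R:W_{\tau'}(x)>0\}$ containing $t_0$ is bounded. After an affine change of variable and a rescaling of the functions, we may assume that it is $(-1,1)$.

The minimum principle in the slit plane and (2.5) give
$$W_{\tau'}(t)\geqslant\int_{-1}^1G(t,s)(\rho(s)-\tau')\,ds,\qquad|t|<1.$$
Divide by $\sqrt{1-t^2}$ and let $t\to\pm1$. The left side tends to zero, by the modulus of continuity. The kernels $G(t,s)/\sqrt{1-t^2}$ converge pointwise to $(1\pm s)/\sqrt{1-s^2}$. They also converge in $L^1$, since they and their limits are nonnegative with integral $\pi$. Adding the two resulting inequalities, we obtain the hypothesis of Lemma 2.2 with $\tau'$ in place of $\tau$.

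Next, apply the minimum principle to $Z-Z(t_0)\geqslant0$. By (2.5) and Lemma 2.2,
$$\begin{aligned}0&\geqslant\int_{-1}^1G(t_0,s)\big[c(\tau'-\tau)-(1-c)(\rho(s)-\tau')\big]ds\\&\geqslant\big[c(\tau'-\tau)-(1-c)k(\tau')\big]\int_{-1}^1G(t_0,s)\,ds>0.\end{aligned}$$
This contradiction proves (2.6). □

*Proof of Theorem 2.1.* Take $R$ so large that $\tau:=1-1/d-2/(\pi R)>1/d$. This is where $d>2$ is used. Let $\nu_u$ be the density of the absolutely continuous part of $\mu_u|_{\mathbb R}$, and put $\rho=\min\{1,\nu_u/d\}\mathbf 1_{[-R,R]}$. By (2.1),
$$\mu_u\geqslant d\rho\,\mathcal L,\qquad \mu_v\geqslant d(1-\rho)\mathbf 1_{E\cap[-R,R]}\,\mathcal L.$$
The function $U=(\pi|y|-u)/d$ is nonnegative, and $U+\Pi_{1/d}$ is superharmonic. Hence
$$W_{1/d}(0)\leqslant-u(0)/d.\tag{2.7}$$

Let $S=[-R,R]\setminus E$, and let $S_0\subset S$ be compact. Define
$$p(z)=\int_{S\setminus S_0}\log|z-s|\,ds,\qquad \Psi(z)=\frac{x^2-y^2}{R^2}+\frac{2|y|}{R},$$
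$$Y=\frac{v+1-\pi|y|}{d}-W_\tau-\Psi+p.$$
On $\{|z|<R\}\setminus S_0$, we have
$$\frac{\Delta Y}{2\pi}\geqslant\frac{\mu_v}{d}+(\rho-1+\mathbf 1_{S\setminus S_0})\mathcal L\geqslant0.$$
Since $Y$ is $v/d$ plus a continuous function, it is upper semicontinuous on $\mathbb C$ and subharmonic on this open set. On the closed disc, $\Psi\geqslant|z|^2/R^2$. Hence $Y\leqslant p$ both on $S_0$ and on $|z|=R$, and so $Y(0)\leqslant\max_{|z|\leqslant R}|p|$. As $|S\setminus S_0|\to0$, the function $p$ tends to zero uniformly on the disc. With Lemma 2.4 and (2.7), we get
$$v(0)+1\leqslant dW_\tau(0)\leqslant-\frac{a(\tau)}{A}\,u(0).$$
Letting $R\to\infty$ completes the proof. □

## 3 Construction of generic sampling sequences

Let $\lambda_i=\gamma_i+\xi_i$ be as in Section 1, with the $\xi_i$ independent and uniform on $[-\eta,\eta]$. We show that functions from certain spaces cannot nearly satisfy many more equations than the dimension of the space.

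A *datum* is a tuple $D=(K,c,q_1,q_2)$, where $K$ is a positive integer, $c\in\{0,1\}$, and $q_1,q_2$ are polynomials with coefficients in $\mathbb Q+i\mathbb Q$. There are countably many data. A *block* is an interval $J=[jK,(j+1)K)$ with $j\in\mathbb Z$, and $J^+$ is its closed $1$-neighborhood in $\mathbb R$.

Fix a datum and integers $L\geqslant2$ and $t$. A pair $P=(P_1,P_2)$ of polynomials determines entire functions $F_1,F_2$, up to a common additive constant, through
$$H=F_1-F_2,\qquad H(t+Lz)=e^{Lq_1(z)}P_1(z),\qquad (F_1'+cH)(t+Lz)=e^{Lq_2(z)}P_2(z).\tag{3.1}$$
A *link* is a pair $(i,i')$ such that $\gamma_i$ and $\gamma_{i'}$ lie in the same block $J$, with $J^+\subset[t-KL,t+KL]$. Its *size* and *residual* are
$$s(P)=\begin{cases}\max_{J^+}|H|,&i=i',\\ \max_{J^+}(|H|+|F_1'|+|F_2'|),&i\ne i',\end{cases}$$
$$r(P)=F_1(\lambda_i)-F_2(\lambda_{i'})=H(\lambda_{i'})+\int_{\lambda_{i'}}^{\lambda_i}F_1'.\tag{3.2}$$
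The size is a seminorm that does not depend on $\xi$. The residual is linear in $P$, and $|r(P)|\leqslant(K+2)s(P)$.

**Definition 3.1.** Let $\mathcal B(D,L,t)$ be the event that there exist nonzero polynomials $P_1,P_2$, with coefficients bounded by $e^{KL}$, and
$$N\geqslant\deg P_1+\deg P_2+2+L/K$$
links, strictly increasing in both coordinates, each of which satisfies
$$s(P)\geqslant e^{-KL},\qquad |r(P)|<e^{-L/K}s(P).\tag{3.3}$$

This event is open in $[-\eta,\eta]^{\mathbb Z}$. It depends only on the $\xi_i$ with $|\gamma_i-t|\leqslant KL$. To estimate its probability, we need the following lemma.

**Lemma 3.2.** *Fix $R\geqslant1$, and let $L$ be sufficiently large in terms of $R$. Let $p$ be subharmonic near $\{|z|\leqslant L\}$, with $0\leqslant p\leqslant M$ on this disc. If $\xi$ is uniform on $[-\eta,\eta]$, then*
$$\mathbb E\exp\Big(\frac{\log L}{4M}\Big(\sup_{|z|\leqslant R}p(z)-p(\xi)\Big)\Big)\leqslant C(R,\eta).$$

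*Proof.* By the Riesz decomposition in $|z|<L$, the function $p$ is a harmonic function minus the Green potential of $\mu_p$. Both terms take values in $[0,M]$. Let $\mu$ be the restriction of $\mu_p$ to $|w|\leqslant\sqrt L$. Evaluating the potential at $0$ shows that $\mu$ has mass at most $2M/\log L$.

The harmonic term and the potential of $\mu_p-\mu$ are harmonic and bounded by $M$ in $|z|<\sqrt L$. They therefore oscillate by $O(M/\sqrt L)$ on $|z|\leqslant R$. From the Green kernel $\log|(L^2-z\bar w)/(L(z-w))|$, we get
$$\sup_{|z|\leqslant R}p(z)-p(\xi)\leqslant\frac{CM}{\log L}+\int\log\Big(1+\frac{2R}{|\xi-w|}\Big)d\mu(w).$$
The measure $(\log L)\mu/(4M)$ has mass at most $1/2$. By Jensen's inequality, the expectation in the lemma is at most $C\sup_w\mathbb E(1+2R/|\xi-w|)^{1/2}$, which is finite. □

**Lemma 3.3.** *For each datum $D$ there is $c_D>0$ such that, for all large $L$ and uniformly in $t\in\mathbb Z$,*
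$$\mathbb P(\mathcal B(D,L,t))\leqslant e^{-c_DL\log L}.$$

*Proof.* Constants may depend on $D$ and $\eta$. At most $C_0L$ indices occur in links. Put $\delta=1/(4C_0K^2)$. To a witness $P^*$ of the event, we attach the following discrete information:

- the two degrees and the $N$ links;
- for each link, a number $b\in\{e^{j\delta L}:j\in\mathbb Z\}$ with $e^{-\delta L}b<s(P^*)\leqslant b$;
- for each block, whether $\max_{J^+}|F_1'|\geqslant\max_{J^+}|F_2'|$.

Since $e^{-KL}\leqslant s(P^*)\leqslant e^{CL}$, each $b$ has boundedly many possible values. Hence there are at most $e^{CL}$ choices in all. Fix one, and let $n\leqslant N-L/K$ be the dimension of the space of pairs $P$ with at most the given degrees.

First, we order the links. In a block where $F_1'$ dominates, call $i$ the *active index* of $(i,i')$. List first the links with $i\geqslant i'$ in increasing order, and then the others in decreasing order. By monotonicity in both coordinates, an active index does not occur in any earlier link. In the other blocks, exchange the roles of $i$ and $i'$. Concatenate the lists, and denote the active indices, sizes, residuals and levels by $j_l,s_l,r_l,b_l$, $1\leqslant l\leqslant N$. We condition on all the variables that are never active.

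Let $E_l(z)$ be the functional $e^{L/K}b_l^{-1}r_l$ with $\xi_{j_l}$ replaced by $z\in\mathbb C$. It is entire in $z$ and is determined by $\xi_{j_1},\dots,\xi_{j_{l-1}}$. With $R=K+2$, we claim that a witness satisfies
$$\sup_{|z|\leqslant R}|E_l(z)P^*|\geqslant C^{-1}e^{L/K-\delta L}.\tag{3.4}$$
This is immediate if $i=i'$. Otherwise, suppose that $i$ is active, and let
$$S=\sup_{|z|\leqslant R}|F_1(\gamma_i+z)-F_2(\lambda_{i'})|.$$
Cauchy's estimate gives $\max_{J^+}|F_2'|\leqslant\max_{J^+}|F_1'|\leqslant S$. Taking $z=\lambda_{i'}-\gamma_i$ gives $|H(\lambda_{i'})|\leqslant S$. Hence $s_l(P^*)\leqslant CS$, which proves (3.4). The case where $i'$ is active is symmetric.

Next, we compare determinants. Consider the non-random norm
$$\|P\|_*=\max\Big\{e^{-KL}\|P\|_{\rm coef},\ \max_l s_l(P)/b_l\Big\},$$
where $\|P\|_{\rm coef}$ is the largest modulus of a coefficient. By John's ellipsoid theorem, there is a Hermitian form $Q_0$ with $\|P\|_*^2\leqslant Q_0(P)\leqslant CL\|P\|_*^2$. Define
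$$Q_l(P)=Q_{l-1}(P)+|E_l(\xi_{j_l})P|^2,\qquad p_l(z)=\log\Big(1+\sup_{P\ne0}\frac{|E_l(z)P|^2}{Q_{l-1}(P)}\Big).$$
Each $p_l$ is the logarithm of a sum of squared moduli of entire functions, so it is subharmonic. By (3.1), $0\leqslant p_l\leqslant CL$ on $|z|\leqslant L$. The rank-one determinant formula and the inequality $Q_N\leqslant CLe^{2L/K}Q_0$ give
$$\sum_{l=1}^Np_l(\xi_{j_l})=\log\frac{\det Q_N}{\det Q_0}\leqslant n\Big(\frac{2L}K+C\log L\Big).$$

Suppose that a witness with the fixed information exists. Then $Q_l(P^*)\leqslant CL$ for all $l$, by (3.3). So (3.4) implies
$$\sup_{|z|\leqslant R}p_l(z)\geqslant\frac{2L}K-2\delta L-C\log L.$$
Put $Y_l=\sup_{|z|\leqslant R}p_l(z)-p_l(\xi_{j_l})$. For large $L$, we obtain
$$\sum_{l=1}^NY_l\geqslant\frac{2L^2}{K^2}-2\delta C_0L^2-CL\log L\geqslant\frac{L^2}{K^2}.\tag{3.5}$$

The function $p_l$ does not depend on the witness, and it is determined before $\xi_{j_l}$ is revealed. Successive conditioning and Lemma 3.2 give $\mathbb E\exp(c_0L^{-1}\log L\sum_lY_l)\leqslant C^N$ for some $c_0>0$. Hence (3.5) has probability at most $C^N\exp(-c_0K^{-2}L\log L)$. Summing over the $e^{CL}$ choices completes the proof. □

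For $\mathcal T\subset\mathbb Z$, call $\Lambda$ *generic on $\mathcal T$* if for every datum $D$ there is $L_D$ such that none of the events $\mathcal B(D,L,t)$ with $L\geqslant L_D$ and $t\in\mathcal T$ occurs.

**Proposition 3.4.** *With probability one, $\Lambda$ is generic on every finite set. Moreover, for some choice of $\xi$, it is generic on $\mathbb Z$.*

*Proof.* The first assertion follows from Lemma 3.3 and the Borel–Cantelli lemma.

For the second, we use the Lovász local lemma [1, Lemma 5.1.1]. It states that finitely many events, determined by independent variables, can be avoided simultaneously if there are weights $w_{\mathcal B}\in[0,1)$ with
$$\mathbb P(\mathcal B)\leqslant w_{\mathcal B}\prod(1-w_{\mathcal B'}),$$
where the product is over the other events $\mathcal B'$ that share a variable with $\mathcal B$.

For fixed $D$ and $L$, each event involves at most $C_DL$ variables, and each variable occurs in at most $C_DL$ events. Give $\mathcal B(D,L,t)$ the weight $2^{-L}$. Choose the $L_D$ so large that
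$$\sum_D\sum_{L\geqslant L_D}C_DL\,2^{-L}\leqslant\frac12,\qquad \mathbb P(\mathcal B(D,L,t))\leqslant2^{-L-C_DL}\quad(L\geqslant L_D).$$
Among the events with $L\geqslant L_D$, the product of $1-w_{\mathcal B'}$ over those containing a given variable is at least $1/2$. So the local lemma applies to every finite subfamily. The events are open and $[-\eta,\eta]^{\mathbb Z}$ is compact, so some $\xi$ avoids them all. □

## 4 Stability of the reconstruction

Theorems 1.4 and 1.5 follow from a pointwise estimate. For $f,g\in PW$ and a pair $\sigma,\sigma'$, put
$$M(t_0)=\sup_{x\in\mathbb R}\frac{|f(x)|+|g(x)|}{1+|x-t_0|},\qquad \mathcal E(t_0)=\sup_j\frac{|f(\lambda_{\sigma(j)})-g(\lambda_{\sigma'(j)})|}{1+|\lambda_{\sigma(j)}-t_0|}.$$

**Proposition 4.1.** *Let $\Lambda$ be generic on $\mathcal T$, and let $d>2$, $m\geqslant1$ and $0<\beta<\alpha(d)$. There is $L_0$ such that*
$$|f(t_0)-g(t_0)|\leqslant e^{-\beta L}\big(M(t_0)+e^L\mathcal E(t_0)\big)\tag{4.1}$$
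*for all integers $L\geqslant L_0$, all $f,g\in PW$, all $(d,m)$-admissible pairs, and all $t_0$ with $\lfloor t_0\rfloor\in\mathcal T$.*

*Proof.* Assume that (4.1) fails along a sequence $L\to\infty$. The objects $f,g,\sigma,\sigma',t_0$ depend on $L$. Normalize them so that $M(t_0)+e^L\mathcal E(t_0)=1$, and put $h=f-g$ and $t=\lfloor t_0\rfloor$. Then $|h(t_0)|>e^{-\beta L}$. After passing to a subsequence, there is a fixed $c\in\{0,1\}$ such that $\varphi=f'+ch$ satisfies $|\varphi(t_0)|\geqslant|h(t_0)|/2$.

**Step 1. Passing to a limit.** Define
$$v_L(z)=\frac1L\log|h(t+Lz)|,\qquad u_L(z)=\frac1L\log|\varphi(t+Lz)|.$$
By the Phragmén–Lindelöf theorem and Cauchy's estimate, $|h(t+z)|+|\varphi(t+z)|\leqslant C(1+|z|)e^{\pi|y|}$. Hence $u_L,v_L\leqslant\pi|y|+o(1)$ locally uniformly.

We use the following compactness facts (see [8, Theorems 3.2.12 and 3.2.13]). Suppose that subharmonic functions $w_L$ are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $w$. Along it, the Riesz measures converge weakly, $\limsup w_L(z_L)\leqslant w(z)$ whenever $z_L\to z$, and $\int_Iw_L\,dx\to\int_Iw\,dx$ for bounded real intervals $I$. The last two properties imply convergence in $L^1(I)$.

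We thus obtain subharmonic limits $u,v\leqslant\pi|y|$ with $u(0),v(0)\geqslant-\beta$. We shall prove that, for every compact interval $I$,
$$(\mu_u+\mu_v)(I)\geqslant d\,|I\cap\{v>-1\}|.\tag{4.2}$$
By regularity of the measures, this implies (2.1). Theorem 2.1 then gives $-(A+B)\beta\leqslant-A$, contrary to $\beta<\alpha(d)$.

**Step 2. Approximation by the functions (3.1).** Fix $I$ of positive length and $\kappa>0$. Choose an open ellipse $\Omega$, with foci at the endpoints of $I$, such that
$$(\mu_u+\mu_v)(\Omega)\leqslant(\mu_u+\mu_v)(I)+\kappa,\qquad(\mu_u+\mu_v)(\partial\Omega)=0.$$
In $\Omega$, write $h(t+Lz)=p_L(z)e^{Lk_L(z)}$, where $p_L$ is the monic polynomial with the same zeros in $\Omega$ and $k_L$ is analytic. Then $\deg p_L/L\to\mu_v(\Omega)$, and $L^{-1}\log|p_L|$ converges in $L^1_{\rm loc}$ to the logarithmic potential of $\mu_v|_\Omega$. Hence the harmonic functions $\operatorname{Re}k_L$ converge locally uniformly. Choose the branch with $\operatorname{Im}k_L\in[0,2\pi/L]$ at a fixed point. Then $k_L$ converges locally uniformly to an analytic function $k_\infty$.

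Fix a smaller closed confocal ellipse $\Omega'$. Given $\delta>0$, take a polynomial $q_1$ with coefficients in $\mathbb Q+i\mathbb Q$ such that $|k_\infty-q_1|<\delta$ on $\Omega'$. For large $L$, the modulus of $e^{L(k_L-q_1)}$ lies between $e^{-\delta L}$ and $e^{\delta L}$ on $\Omega'$. Truncating its Chebyshev expansion gives a polynomial of degree at most $C_1\delta L$ that approximates it on $I$ within $e^{-4\delta L}$. Here $C_1$ depends only on $\Omega'$. Let $P_1$ be this polynomial times $p_L$.

Do the same for $\varphi$, obtaining $q_2$ and $P_2$. Take $\delta\leqslant\min\{\kappa,\kappa/C_1\}$. For large $L$, the functions in (3.1) satisfy
$$|H-h|\leqslant e^{-3\delta L}|h|,\qquad|F_1'+cH-\varphi|\leqslant e^{-3\delta L}|\varphi|\qquad\text{on }t+LI,\tag{4.3}$$
and
$$\deg P_1+\deg P_2+2\leqslant\big((\mu_u+\mu_v)(I)+4\kappa\big)L.\tag{4.4}$$
The polynomials have degree $O(L)$ and are bounded by $e^{O(L)}$ on $I$, so their coefficients are $e^{O(L)}$. Fix any sufficiently large integer $K$. In particular, we require that $K\geqslant1/\delta$, that $I\subset[-K,K]$, and that the coefficients are at most $e^{KL}$. The datum $(K,c,q_1,q_2)$ does not depend on $L$.

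**Step 3. Counting equations.** Call a block $J$ *good* if $J^+\subset t+LI$ and $\max_{J^+}|h|\geqslant e^{-(1-2\kappa)L}$. Since $v_L\to v$ in $L^1(I)$, the good blocks have total length at least
$$\big(|I\cap\{v>-1+3\kappa\}|-o(1)\big)L.$$
By admissibility, each block contains at least $dK-m-2$ of the points $\gamma_{\sigma(j)}$. We also have $\sigma(j-m)\leqslant\sigma'(j)\leqslant\sigma(j+m)$. Hence each good block supplies at least $dK-3m-2$ links $(\sigma(j),\sigma'(j))$.

For such a link, (4.3) gives $s(P)\geqslant\frac12e^{-(1-2\kappa)L}$. Compare (3.2) with the same identity for $f$ and $g$. Since $\mathcal E(t_0)\leqslant e^{-L}$, it follows from (4.3) that, for large $L$,
$$|r(P)|\leqslant CLe^{-L}+Ce^{-3\delta L}s(P)<e^{-L/K}s(P).$$
For a link with $i=i'$, only the first inequality in (4.3) is needed here.

Thus all these links satisfy (3.3). By genericity, their number is less than $\deg P_1+\deg P_2+2+L/K$. Divide by $L$, use (4.4), and let $L\to\infty$. We get
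$$\Big(d-\frac{3m+2}{K}\Big)\,|I\cap\{v>-1+3\kappa\}|\leqslant(\mu_u+\mu_v)(I)+4\kappa+\frac1K.$$
Letting $K\to\infty$ and then $\kappa\to0$ proves (4.2). □

*Proof of Theorems 1.4 and 1.5.* Put $M_0=\|f\|_2+\|g\|_2$ and $\varepsilon=\|T_\sigma f-T_{\sigma'}g\|_2$. By (1.2), $\varepsilon\leqslant CM_0$. Bounding the squared suprema in $M$ and $\mathcal E$ by sums, and using (1.2) again, we get
$$\|M\|_2+\|M\|_\infty\leqslant CM_0,\qquad\|\mathcal E\|_2+\|\mathcal E\|_\infty\leqslant C\varepsilon.$$

For Theorem 1.4, choose $\Lambda$ generic on $\mathbb Z$ by Proposition 3.4, and take the $L^2$ norm of (4.1). For Theorem 1.5, use genericity on a finite set and take the maximum of (4.1) over $I$. In both cases, the bound is $Ce^{-\beta L}(M_0+e^L\varepsilon)$. If $\varepsilon>0$, take $L=\max\{L_0,\lceil\log(M_0/\varepsilon)\rceil\}$. If $\varepsilon=0$, let $L\to\infty$. □

## 5 Lower bounds for the reconstruction error

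In this section, $\Lambda$ is an arbitrary separated sequence and $d=D^-(\Lambda)$. Both lower bounds use the following observation. Let $p\leqslant q$ and $h=f-g$, and suppose that
$$f(\lambda_j)=g(\lambda_{j+1}),\quad\text{that is,}\quad g(\lambda_{j+1})-g(\lambda_j)=h(\lambda_j),\qquad p\leqslant j<q.\tag{5.1}$$
Erase the sample of $f$ at $\lambda_q$ and the sample of $g$ at $\lambda_p$. If $m>1$, also erase both samples at $\lambda_{q+1},\dots,\lambda_{q+m-1}$. The resulting $m$-erasure patterns satisfy
$$\|T_\sigma f-T_{\sigma'}g\|_2^2\leqslant\sum_{j\notin[p,q]}|h(\lambda_j)|^2.\tag{5.2}$$

*Proof of Theorem 1.2(i).* Fix an integer $K$ with $(1+1/K)d<2$. For large $\ell$, take an interval $I$ of length $\ell$ containing $(d+o(1))\ell$ points $\lambda_p,\dots,\lambda_q$ of $\Lambda$. If it contains none, the conditions below are empty, and we use the same pattern for both signals.

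The functions $\sin\pi(x-j)/(\pi(x-j))$, $j\in\mathbb Z\cap I$, are orthonormal. By separation, the form $\sum_{\lambda_i\notin I}|f(\lambda_i)|^2$ has trace $O(\log\ell)$ on their span. It is therefore at most $\ell^{-1/2}\|f\|_2^2$ on a subspace $\mathcal X$ of dimension $\ell-o(\ell)$.

Impose on $(f,g)\in\mathcal X^2$ the equations (5.1), together with $g(\lambda_j)=0$ for $j=p,p+K,\ldots$ up to $q$. There are fewer than $2\dim\mathcal X$ equations. Hence there is a solution with $\max\{\|f\|_2,\|g\|_2\}=1$.

Assume that $\omega_m(\Lambda,\varepsilon)\to0$ as $\varepsilon\to0$. By (5.2), $\|h\|_2\leqslant\omega_m(\Lambda,2\ell^{-1/4})\to0$. Summing (5.1) from the preceding prescribed zero of $g$, we obtain
$$\sum_i|g(\lambda_i)|^2\leqslant CK^2\|h\|_2^2+\ell^{-1/2}\to0.$$
Comparing $g$ with the zero signal now gives $\|g\|_2\to0$. Then $\|f\|_2\to0$ as well, a contradiction. □

For (ii), we construct functions with prescribed zeros. Let $d\geqslant2$. For each large $\ell$, some translate $\Lambda_\ell$ of $\Lambda$ has $(d+o(1))4\ell$ points in $[-2\ell,2\ell]$. Every subinterval of length proportional to $\ell$ has density at least $d-o(1)$. Consequently,
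$$\frac1\ell\sum_{\lambda\in\Lambda_\ell}\delta_{\lambda/\ell}\to d\,\mathcal L\quad\text{weakly on }[-2,2].\tag{5.3}$$
Translation does not change $\omega_m$.

**Lemma 5.1.** *Let $\nu\geqslant0$ be bounded and measurable, with $\nu(x)-1=O(x^{-2})$ at infinity and $\int(\nu-1)=0$. Put*
$$V(x)=\int\log|x-s|\,(\nu(s)-1)\,ds.$$
*Let $X\subset[-2,2]$ be a finite union of closed intervals on which $\nu=d$ almost everywhere. For every $\kappa>0$ and all large $\ell$, there are a finite real set $Z\supset\Lambda_\ell\cap\ell X$ and a function $F\in PW$ vanishing on $Z$ such that*
$$|F(x)|\leqslant\frac{e^{\ell(V(x/\ell)+\kappa)}}{1+|x|}\quad(x\in\mathbb R),\qquad |F(x)|\geqslant e^{\ell(V(x/\ell)-\kappa)}\operatorname{dist}(x,Z)\quad(|x|\leqslant2\ell).$$
*If $\nu=0$ on $(-1,1)$ and $X$ does not meet $(-1,1)$, then $Z$ can be taken disjoint from $(-\ell,\ell)$.*

*Proof.* For large $R$, let $\nu_R=\nu$ on $[-R,R]$ and $\nu_R=1$ outside $[-2R,2R]$. On the remaining set, let $\nu_R$ be the constant $1+O(R^{-2})$ for which $\int(\nu_R-1)=0$. The difference $\nu_R-\nu$ has integral zero, vanishes on $[-R,R]$, and is $O(x^{-2})$. By scaling, its logarithmic potential is uniformly $O(1/R)$. Fix $R$ so that this is less than $\kappa/2$.

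On $\ell X$, take the points of $\Lambda_\ell$. On each remaining interval of $[-2R\ell,2R\ell]$, place points at unit increments of $\int\nu_R(x/\ell)\,dx$, omitting those within distance $1$ of $\ell X$. Add or remove $o(\ell)$ points in $R\ell<|x|<2R\ell$, so that the resulting set $Z$ has exactly one element fewer than $\mathbb Z\cap[-2R\ell,2R\ell]$. This can be done with separation bounded below uniformly in $\ell$. By (5.3), $\ell^{-1}\sum_{\zeta\in Z}\delta_{\zeta/\ell}$ tends to $\nu_R\mathbf 1_{[-2R,2R]}\mathcal L$. Define
$$F(z)=\sin(\pi z)\prod_{\zeta\in Z}(z-\zeta)\Big/\prod_{j\in\mathbb Z,\ |j|\leqslant2R\ell}(z-j).$$
This function is entire of type $\pi$ and is $O(1/|x|)$ on $\mathbb R$, so $F\in PW$.

For $|x|\leqslant4R\ell$, omit from each product a factor whose zero is nearest to $x$. By separation, the remaining zeros within $\delta\ell$ of $x$ contribute $O(\delta\log(1/\delta))$ to $\ell^{-1}\sum\log|(x-\zeta)/\ell|$. Weak convergence therefore shows that the two normalized sums converge uniformly to the corresponding potentials. The omitted numerator factor has modulus $\operatorname{dist}(x,Z)$. The quotient of $|\sin\pi x|$ by the modulus of the omitted denominator factor is at most $\pi$, and is at least $2$ when $|x|\leqslant2\ell$. Powers of $\ell$ are absorbed by $e^{\kappa\ell/4}$. This proves both estimates in this range.

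For $|x|>4R\ell$, factor $x$ out of each term. One factor $1/x$ remains, and the functions $s\mapsto\log|1-s\ell/x|$ are uniformly bounded and equicontinuous on $[-2R,2R]$. Weak convergence again gives the upper estimate. □

We apply the lemma to explicit densities. For $0<\tau<1$ and $\theta=\pi\tau/2$, put
$$w_\tau(x)=2\int_\theta^{\pi/2}\sqrt{(\sin^{-2}\phi-x^2)_+}\;d\phi,\qquad n_\tau(x)=\begin{cases}1,&|x|\leqslant1,\\0,&1<|x|\leqslant1/\sin\theta,\\ \dfrac2\pi\arccos\dfrac{|x|\cos\theta}{\sqrt{x^2-1}},&|x|>1/\sin\theta.\end{cases}$$
Then $0\leqslant w_\tau\leqslant w_\tau(0)=2a(\tau)$, and $w_\tau(x)=0$ for $|x|\geqslant1/\sin\theta$. Moreover, $n_\tau(x)-\tau=O(x^{-2})$ and
$$\int(n_\tau-\tau)=0,\qquad w_\tau(x)=-\int\log|x-s|\,(n_\tau(s)-\tau)\,ds.\tag{5.4}$$
To see this, note that $|\operatorname{Im}\sqrt{z^2-b^2}|-|y|$ is harmonic off $\mathbb R$ and tends to zero at infinity. Computing its normal derivative on $\mathbb R$ gives
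$$\sqrt{(b^2-x^2)_+}=-\frac1\pi\int\log|x-s|\Big(1-\frac{|s|\mathbf 1_{|s|>b}}{\sqrt{s^2-b^2}}\Big)ds,$$
and the expression in parentheses has integral zero. Set $b=1/\sin\phi$ and integrate in $\phi$, using $\cos\phi$ as the variable. This gives (5.4).

*Proof of Theorem 1.2(ii).* Fix $\kappa>0$, and let $\lambda_p,\dots,\lambda_q$ be the points of $\Lambda_\ell$ in $[-\ell,\ell]$.

First, apply Lemma 5.1 with
$$\nu=d(1-n_{1-1/d}),\qquad V=d\,w_{1-1/d},\qquad X=\{1\leqslant|x|\leqslant1/\cos(\pi/(2d))\}.$$
Call the resulting function $h$. At each sample outside $[-\ell,\ell]$, either $h$ vanishes or $V(x/\ell)=0$. Thus
$$|h(0)|\geqslant e^{\ell(2dB-\kappa)},\qquad\|h\|_2\leqslant Ce^{\ell(2dB+\kappa)},\qquad\Big(\sum_{j\notin[p,q]}|h(\lambda_j)|^2\Big)^{1/2}\leqslant Ce^{\kappa\ell}.\tag{5.5}$$

Next, apply the lemma with $\nu=d\,n_{1/d}$, $V=-d\,w_{1/d}$ and $X=[-1,1]$. We obtain $F\in PW$ with $\|F\|_2\leqslant Ce^{\kappa\ell}$ and
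$$F(\lambda_j)=0,\qquad|F'(\lambda_j)|\geqslant e^{-\ell(2dA+\kappa)},\qquad p\leqslant j\leqslant q.$$
Define
$$g(z)=\sum_{j=p}^q\Big(\sum_{i=p}^{j-1}h(\lambda_i)\Big)\frac{F(z)}{F'(\lambda_j)(z-\lambda_j)},\qquad f=g+h.$$
These functions belong to $PW$ and satisfy (5.1). Bernstein's inequality gives $\|F/(\cdot-\lambda_j)\|_2\leqslant C\|F\|_2$. Hence, for large $\ell$,
$$\|f\|_2,\ \|g\|_2\leqslant e^{\ell(2d(A+B)+4\kappa)}.$$
Divide $f$ and $g$ by this bound. From (5.2), (5.5) and $\|h\|_2\geqslant|h(0)|$, we get
$$\omega_m\big(\Lambda,e^{-2d(A+B)\ell}\big)\geqslant e^{-(2dA+5\kappa)\ell}$$
for all large real $\ell$. Since $\kappa$ is arbitrary, (ii) follows. □

*Proof of Theorem 1.2(iii).* Decrease $\eta$ if necessary, and let $\Lambda'$ be the perturbation of $\Lambda$ given by Theorem 1.4. Then $D^-(\Lambda')=d$. For $2<d'<d$ and $m\geqslant1$, there is $m'$ such that every pair of $m$-erasure patterns is $(d',m')$-admissible for $\Lambda'$. Since $\alpha$ is continuous, Theorem 1.4 gives $\omega_m(\Lambda',\varepsilon)=O(\varepsilon^\beta)$ for every $0<\beta<\alpha(d)$. Together with (ii), this completes the proof. □

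## 6 Examples

The first example shows that the perturbation in Theorem 1.2(iii) cannot be omitted.

**Example 6.1.** Let $\Lambda=d^{-1}\mathbb Z$ with $d>0$. Take $f\in PW$ of norm one and $g=f(\cdot-1/d)$. Then (5.1) holds for all $p<q$. The right side of (5.2) tends to zero as $p\to-\infty$ and $q\to\infty$. Hence $\omega_m(\Lambda,\varepsilon)\geqslant\|f-g\|_2>0$ for every $\varepsilon>0$, however large $d$ is.

The second example concerns transmission in packets.

**Example 6.2.** Let $\Lambda$ be a perturbation of $D^{-1}\mathbb Z$ given by Theorem 1.4. Send the samples in packets of $N$ consecutive values. Suppose that the receiver sees the packet boundaries, and that every packet loses at most $k$ values at arbitrary unknown positions. Put $d=D(N-k)/N$.

Any two patterns consistent with the received packet lengths form a $(d,m)$-admissible pair, with $m$ depending only on $N$. If $d>2$, every signal in the unit ball of $PW$ can therefore be recovered from data with noise of norm $\varepsilon$ to within $O(\varepsilon^\beta)$, for each $0<\beta<\alpha(d)$. For instance, with eightfold oversampling and up to half of every packet lost, the error is $O(\varepsilon^{4/5})$, since $\alpha(4)>4/5$.
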